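\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\theoremstyle{plain}
\newtheorem{df}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem*{exa}{Example}

\newcommand{\ALP}{\mathbf{ALP}}
\newcommand{\Aw}{\mathscr{A}}
\newcommand{\E}{[\equiv]}
\newcommand{\ts}[1]{\lVert #1\rVert}

\begin{document}

\title{Awareness Logic with Partition:\\
A Missing Axiom and a Short Completeness Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This study simplifies and corrects the completeness theorem of Kubono, Racharak and Tojo for Awareness Logic with Partition. We assume finitely many agents and countably infinitely many atomic propositions. We first show that the theorem, read literally, is false when there are two or more agents. We then prove it in two repaired forms. The original Hilbert system is sound and complete if indistinguishability may be any equivalence relation that preserves the aware atoms. The system with one more axiom schema is sound and complete for the original semantics. For one agent this schema is a tautology, and the theorem holds as stated. A single elementary construction gives both forms. It uses only the subformulas of the given formula, and obtains the partition for each box operator from the formulas that provably imply their own necessitation.
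\end{abstract}

\section{INTRODUCTION}

An agent who is unaware of a proposition cannot use it in reasoning. \cite{fh} modeled this by giving each agent an \textit{awareness set}. In Awareness Logic with Partition ($\mathcal{ALP}$), \cite{krt} let awareness act on possible worlds as well: two worlds are \textit{indistinguishable} when they agree on all atoms in the awareness set. Explicit knowledge is then evaluated along the transitive closure of indistinguishability composed with accessibility.

The main theorem of that paper, its Theorem 2, states that a Hilbert system $\ALP$ is complete for this semantics. The proof adapts the textbook method for common knowledge \cite{del}. It enlarges the subformulas to a closure defined by eleven clauses, forms a canonical model over the closure, cuts out a submodel, and analyzes paths between maximal consistent sets.

However, the theorem cannot be proved exactly as printed. With two or more agents, the schema
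\[
\mathrm{REF}:\quad \E^i_j\varphi\to\E^i_i\varphi
\]
is valid but has an underivable instance. The gap is in Lemma 3 of \cite{krt}, which checks that indistinguishable worlds agree on the aware atoms, but not the converse. One must therefore change either the semantics or the system. We treat both options, for the whole language, a non-empty finite set of agents, and a countably infinite set of atoms.
\begin{itemize}
\item The unchanged system $\ALP$ is sound and complete for \textit{weak models}, in which only the checked direction is required.
\item $\ALP$ together with REF is sound and complete for the unchanged semantics. With one agent, this is the printed theorem.
\end{itemize}
The assumption of infinitely many atoms cannot be dropped from either statement.

Our proof rests on one notion. A formula $\varphi$ is \textit{stable} for an operator $\Box$ if $\varphi\to\Box\varphi$ is provable. Stable formulas are closed under the Boolean connectives, so they partition a finite set of worlds. The axioms for the transitive closure say that a formula is stable for it exactly when it is stable for both of its constituents. As a result, one short argument handles all three kinds of box operator. We need no closure beyond the subformulas, no canonical relation, no submodel, and no induction on paths, and we rely on no earlier completeness or filtration theorem.

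Section 2 describes the situation that the axioms fail to exclude, and Section 3 recalls the logic and formalizes that situation. Section 4 proves soundness, the counterexample, and completeness. Section 5 credits the sources of the ideas, and Section 6 sums up.

\section{EXAMPLE: A DISTINCTION WITHOUT A NAME}

The following small situation shows what $\ALP$ leaves out.

\begin{exa}
Two store owners $a$ and $b$ are aware only of the proposition $q$ that prices have risen. Two worlds $u$ and $v$ differ only in the proposition $p$ that a new supplier exists. Owner $a$ cannot tell $u$ from $v$. Nevertheless, from $a$'s viewpoint, $b$ can tell them apart.
\end{exa}

The semantics of $\mathcal{ALP}$ forbids this. If $b$ separates two worlds from $a$'s viewpoint, then some atom in the corresponding awareness set separates them. Owner $a$ is aware of that atom too, and so separates them as well. The axioms, on the other hand, only require that aware atoms yield distinctions. They allow further distinctions that no atom names.

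This also suggests how to prove completeness. We first build partitions without regard to names, and then name each distinction by a new atom. REF ensures that every name given to $b$ from $a$'s viewpoint may be given to $a$.

\section{AWARENESS LOGIC WITH PARTITION}

\subsection{Language}

Throughout, $\mathcal{P}$ is a countably infinite set of atoms and $\mathcal{G}$ is a non-empty finite set of agents. Formulas are given by
\[
\varphi::= p\mid\neg\varphi\mid\varphi\wedge\varphi\mid A^i_j\varphi\mid L_j\varphi\mid\E^i_j\varphi\mid C^i_j\varphi\mid K^i_j\varphi,
\]
with $p\in\mathcal{P}$ and $i,j\in\mathcal{G}$. The operators $A^i_j$ and $K^i_j$ express $j$'s awareness and explicit knowledge as seen by $i$, and $L_j$ expresses $j$'s implicit knowledge. A \textit{box} is any of the operators $L_j$, $\E^i_j$ and $C^i_j$. We write $At(\varphi)$ for the set of atoms of $\varphi$, and $sub(\varphi)$ for the set of its subformulas, including $\varphi$ itself.

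\subsection{Semantics}

We separate the two directions in the definition of indistinguishability.

\begin{df}
A \textit{weak model} is a tuple $\langle W,\{R_j\},V,\{\Aw^i_j\},\{\equiv^i_j\}\rangle$ such that, for all $i,j\in\mathcal{G}$:
\begin{itemize}
\item $W$ is a non-empty set, and $V:\mathcal{P}\to 2^W$;
\item $R_j$ and $\equiv^i_j$ are equivalence relations on $W$;
\item $\emptyset\neq\Aw^i_j\subseteq\Aw^i_i\subseteq\mathcal{P}$;
\item if $w\equiv^i_j v$, then $w$ and $v$ \textit{agree on} $\Aw^i_j$, that is, $w\in V(p)$ iff $v\in V(p)$ for each $p\in\Aw^i_j$.
\end{itemize}
It is a \textit{model} if, conversely, $w\equiv^i_j v$ whenever $w$ and $v$ agree on $\Aw^i_j$.
\end{df}

Models are exactly the epistemic models with awareness of \cite{krt}. Below, $R_j\circ{\equiv^i_j}$ is a step along $\equiv^i_j$ followed by a step along $R_j$, and $^+$ denotes transitive closure.

\begin{df}
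In a weak model $M$, the boxes $L_j$, $\E^i_j$ and $C^i_j$ are interpreted by $R_j$, $\equiv^i_j$ and $(R_j\circ{\equiv^i_j})^+$, respectively. The connectives are classical, and
\begin{align*}
M,w\vDash p &\ \text{ iff }\ w\in V(p);\\
M,w\vDash A^i_j\varphi &\ \text{ iff }\ At(\varphi)\subseteq\Aw^i_j;\\
M,w\vDash \Box\varphi &\ \text{ iff }\ M,v\vDash\varphi\text{ for all successors $v$ of $w$}\\
&\qquad\text{under the relation that interprets the box $\Box$};\\
M,w\vDash K^i_j\varphi &\ \text{ iff }\ M,w\vDash A^i_j\varphi\text{ and }M,w\vDash C^i_j\varphi.
\end{align*}
A formula is \textit{valid} if it holds at all worlds of all models, and \textit{weakly valid}\footnote{The adverb refers to the class of structures. Every weakly valid formula is valid.} if it holds at all worlds of all weak models.
\end{df}

\subsection{Formalization of the Example}

Let $a\neq b$ be agents and $p\neq q$ be atoms. Define $M_0$ as follows. Its worlds are $u$ and $v$. The atom $p$ is true only at $u$, and all other atoms are true at both worlds. Every awareness set is $\{q\}$. The relation $\equiv^a_a$ is universal, while all other $\equiv^i_j$ and all $R_j$ are the identity. Since $u$ and $v$ agree on $q$, this is a weak model. We have
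\begin{equation}\label{eq:ex}
M_0,u\vDash\E^a_b\,p\qquad\text{and}\qquad M_0,u\nvDash\E^a_a\,p.
\end{equation}

\section{HILBERT-SYSTEMS FOR $\mathcal{ALP}$}

Table 1 lists the axioms and rules of \cite{krt}, with similar schemas grouped together.

\begin{table}[ht]
\centering
\caption{The system $\ALP$.}
\medskip
\begin{tabular}{|l|l|}
\hline
\multicolumn{2}{|c|}{Axioms}\\\hline
TAUT & all instances of propositional tautologies\\
AC & $A^i_j(\varphi\wedge\psi)\leftrightarrow A^i_j\varphi\wedge A^i_j\psi$\\
AO & $A^i_j\varphi\leftrightarrow A^i_jO\varphi$, for $O\in\{\neg,A^k_l,L_k,\E^k_l,C^k_l,K^k_l\}$\\
AN$\E$ & $A^i_jp\wedge p\to\E^i_jp$, for $p\in\mathcal{P}$\\
AI & $A^i_j\varphi\to A^i_i\varphi$\\
KA & $A^i_j\varphi\to\bigwedge_{k,l\in\mathcal{G}}C^k_lA^i_j\varphi$\\
NKA & $\neg A^i_j\varphi\to\bigwedge_{k,l\in\mathcal{G}}C^k_l\neg A^i_j\varphi$\\
K & $\Box(\varphi\to\psi)\to(\Box\varphi\to\Box\psi)$, for every box $\Box$\\
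T & $\Box\varphi\to\varphi$, for $\Box\in\{L_j,\E^i_j\}$\\
5 & $\neg\Box\varphi\to\Box\neg\Box\varphi$, for $\Box\in\{L_j,\E^i_j\}$\\
MIX & $C^i_j\varphi\to\varphi\wedge\E^i_jL_jC^i_j\varphi$\\
IND & $C^i_j(\varphi\to\E^i_jL_j\varphi)\to(\varphi\to C^i_j\varphi)$\\
KAC & $K^i_j\varphi\leftrightarrow A^i_j\varphi\wedge C^i_j\varphi$\\\hline
\multicolumn{2}{|c|}{Inference Rules}\\\hline
MP & from $\varphi$ and $\varphi\to\psi$, infer $\psi$\\
NEC & from $\varphi$, infer $\Box\varphi$, for every box $\Box$\\\hline
\end{tabular}
\end{table}

\begin{df}
A \textit{theory} is a set of formulas that contains the axioms of Table 1 and is closed under MP and NEC. The least theory is $\ALP$. The least theory containing all instances of $\mathrm{REF}$ is $\ALP^+$.
\end{df}

A theory need not be closed under substitution.

\subsection{Soundness}

\begin{thm}\label{thm:sound}
Every formula in $\ALP$ is weakly valid, and every formula in $\ALP^+$ is valid.
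\end{thm}

\begin{proof}
Fix a weak model. The rules preserve truth at all of its worlds. Axiom K holds for any relation, and T and 5 hold for equivalence relations. AC, AO and KAC are immediate from Definition 2, and AI and AN$\E$ from Definition 1. KA and NKA hold because the truth of $A^i_j\varphi$ does not depend on the world.

Put $Q=R_j\circ{\equiv^i_j}$, which is reflexive. MIX holds because $Q^+$ is reflexive and transitive and contains $Q$. For IND, let $\varphi$ and $C^i_j(\varphi\to\E^i_jL_j\varphi)$ hold at $w$. At $w$ and at every world reachable from it, the truth of $\varphi$ passes to all $Q$-successors. Hence $C^i_j\varphi$ holds at $w$.

In a model, $\Aw^i_j\subseteq\Aw^i_i$ gives ${\equiv^i_i}\subseteq{\equiv^i_j}$, so REF holds too.
\end{proof}

\begin{cor}\label{cor:false}
If there are at least two agents, some valid formula is not in $\ALP$.
\end{cor}

\begin{proof}
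The formula $\E^a_b\,p\to\E^a_a\,p$ is an instance of REF, so it is valid. By \eqref{eq:ex} it is not weakly valid, so it is not in $\ALP$.
\end{proof}

\subsection{Completeness}

Given a theory $T$, we write $\vdash\psi$ for $\psi\in T$, and call $\psi$ and $\chi$ \textit{equivalent} if $\vdash\psi\leftrightarrow\chi$. By K and NEC, every box commutes with $\wedge$ and is \textit{monotone}: $\vdash\psi\to\chi$ implies $\vdash\Box\psi\to\Box\chi$. By axioms T and MIX, every box satisfies $\vdash\Box\psi\to\psi$.

\begin{df}
A formula $\psi$ is \textit{$\Box$-stable} if $\vdash\psi\to\Box\psi$.
\end{df}

Thus a $\Box$-stable $\psi$ is equivalent to $\Box\psi$. Provable formulas are stable by NEC, and equivalence preserves stability by monotonicity.

\begin{lemma}\label{lem:stable}
The following hold in every theory.
\begin{itemize}
\item[(a)] For each box $\Box$, the $\Box$-stable formulas include every $\Box\psi$ and are closed under $\neg$ and $\wedge$.
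\item[(b)] A formula is $C^i_j$-stable iff it is both $L_j$-stable and $\E^i_j$-stable.
\end{itemize}
\end{lemma}

\begin{proof}
First let $\Box$ be $L_j$ or $\E^i_j$. Closure under $\wedge$ holds because $\Box$ commutes with $\wedge$. Axiom 5 says that $\neg\Box\psi$ is stable. If $\psi$ is stable, then $\neg\psi$ is equivalent to $\neg\Box\psi$, and so is stable. In particular $\neg\neg\Box\psi$, and hence $\Box\psi$, is always stable.

Next, MIX gives $\vdash C^i_j\psi\to\E^i_jL_jC^i_j\psi$. By axiom T and monotonicity we may delete either $\E^i_j$ or $L_j$, so $C^i_j\psi$ is stable for both. A $C^i_j$-stable $\psi$ is equivalent to $C^i_j\psi$, and is therefore stable for both. Conversely, if $\psi$ is stable for both, then $\vdash\psi\to\E^i_jL_j\psi$, and NEC and IND give $\vdash\psi\to C^i_j\psi$. This proves (b). Part (a) for $C^i_j$ now follows from (b), the first paragraph, and the stability of $C^i_j\psi$ for both boxes.
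\end{proof}

Awareness is the same at all worlds, so we settle it before building any world.

\begin{lemma}\label{lem:fix}
Let $S$ be a theory with $\varphi\notin S$. There is a theory $T\supseteq S$ with $\varphi\notin T$ that contains $A^i_jp$ or $\neg A^i_jp$ for all $i,j\in\mathcal{G}$ and $p\in At(\varphi)$.
\end{lemma}

\begin{proof}
Consider the conjunctions that choose one of $A^i_jp$ and $\neg A^i_jp$ for each such $i,j,p$. Their disjunction is a tautology, so $(\alpha\to\varphi)\notin S$ for one of them, say $\alpha$. Put $T=\{\psi\mid(\alpha\to\psi)\in S\}$. This set contains $S$ and the conjuncts of $\alpha$, omits $\varphi$, and is closed under MP.

By KA and Lemma \ref{lem:stable}, $\alpha$ is stable in $S$ for every box. If $\psi\in T$, then $S$ contains both $\alpha\to\Box\alpha$ and $\Box\alpha\to\Box\psi$, so $\Box\psi\in T$. Hence $T$ is closed under NEC.
\end{proof}

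From now on, fix $\varphi$ and $T$ as in Lemma \ref{lem:fix}; provability and stability refer to this $T$. Put $B^i_j=\{p\in At(\varphi)\mid{}\vdash A^i_jp\}$. By AC and AO, induction on $\psi$ shows that $A^i_j\psi$ is equivalent to $\bigwedge_{p\in At(\psi)}A^i_jp$. Hence, for $\psi\in sub(\varphi)$,
\begin{equation}\label{eq:aw}
\vdash A^i_j\psi\ \text{ if }At(\psi)\subseteq B^i_j,\qquad\vdash\neg A^i_j\psi\ \text{ otherwise.}
\end{equation}

\begin{df}
A \textit{description} is a conjunction that chooses one of $\psi$ and $\neg\psi$ for each $\psi\in sub(\varphi)$, in a fixed order. Let $W$ be the set of descriptions $w$ with $\nvdash\neg w$. A formula $\beta$ is \textit{expressible} if it is equivalent to a Boolean combination of members of $sub(\varphi)$. For such $\beta$, put
\[
\ts{\beta}=\{w\in W\mid{}\vdash w\to\beta\}.
\]
\end{df}

Propositional logic gives three facts about expressible $\beta$ and $\gamma$.
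\begin{itemize}
\item[(P1)] $\ts{\neg\beta}=W\setminus\ts{\beta}$ and $\ts{\beta\wedge\gamma}=\ts{\beta}\cap\ts{\gamma}$. Indeed, each $w\in W$ provably implies exactly one of $\beta$ and $\neg\beta$.
\item[(P2)] $\ts{\beta}=W$ iff $\vdash\beta$, and hence $\ts{\beta}\subseteq\ts{\gamma}$ iff $\vdash\beta\to\gamma$. Indeed, the disjunction of all descriptions is a tautology, and those outside $W$ are refutable.
\item[(P3)] Every $X\subseteq W$ equals $\ts{\bigvee X}$, where $\bigvee\emptyset$ is $\varphi\wedge\neg\varphi$. Indeed, distinct descriptions contradict each other.
\end{itemize}
So the subsets of $W$ correspond exactly to the expressible formulas up to equivalence, and stability can be transferred to sets.

\begin{df}
A set $\ts{\beta}\subseteq W$ is \textit{$\Box$-stable} if $\beta$ is. We write $w\sim_\Box v$ if $w$ and $v$ belong to the same $\Box$-stable sets.
\end{df}

Each $\sim_\Box$ is an equivalence relation by its definition.

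\begin{lemma}\label{lem:part}
For every box $\Box$ and all $i,j\in\mathcal{G}$:
\begin{itemize}
\item[(a)] the $\Box$-stable sets are exactly the unions of $\sim_\Box$-classes;
\item[(b)] ${\sim_{C^i_j}}=({\sim_{L_j}}\circ{\sim_{\E^i_j}})^+$;
\item[(c)] if $\psi$ and $\Box\psi$ are expressible, then $w\in\ts{\Box\psi}$ iff the $\sim_\Box$-class of $w$ is included in $\ts{\psi}$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) By Lemma \ref{lem:stable}(a) and (P1), the stable sets form a Boolean algebra of subsets of the finite set $W$. The class of $w$ is the intersection of the stable sets containing $w$, so every union of classes is stable. The converse holds by the definition of $\sim_\Box$.

(b) Both sides are reflexive and transitive. Such a relation is determined by the sets closed under it, since the successors of $w$ form the least closed set containing $w$. As $\sim_{L_j}$ and $\sim_{\E^i_j}$ are reflexive, a set is closed under the right side iff it is closed under each of them. By (a) and Lemma \ref{lem:stable}(b), this holds iff it is closed under the left side.

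(c) By (a), the class of $w$ is $\ts{\beta}$ for a $\Box$-stable $\beta$. If $w$ lies in the stable set $\ts{\Box\psi}$, then $\ts{\beta}\subseteq\ts{\Box\psi}\subseteq\ts{\psi}$. Conversely, if $\ts{\beta}\subseteq\ts{\psi}$, then $\vdash\beta\to\psi$ by (P2), so $\vdash\Box\beta\to\Box\psi$. Stability gives $\vdash\beta\to\Box\psi$, and thus $w\in\ts{\Box\psi}$.
\end{proof}

We now name the subsets of $W$. This is the only step that needs $\mathcal{P}$ to be infinite.

\begin{df}
Choose distinct atoms $q_X\notin At(\varphi)$, one for each $X\subseteq W$. Put $V(q_X)=X$, $V(p)=\ts{p}$ for $p\in At(\varphi)$, and $V(r)=\emptyset$ for all other atoms $r$. Let $R_j$ be $\sim_{L_j}$, and let $\equiv^i_j$ be $\sim_{\E^i_j}$. The structures $M$ and $M^+$ share these components and have the following awareness sets:
\begin{align*}
\text{in }M:&\quad\Aw^i_j=B^i_j\cup\{q_W\};\\
\text{in }M^+:&\quad\Aw^i_j=B^i_j\cup\{q_X\mid X\text{ is $\E^i_j$-stable}\}.
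\end{align*}
\end{df}

\begin{lemma}\label{lem:model}
$M$ is a weak model. If $T\supseteq\ALP^+$, then $M^+$ is a model.
\end{lemma}

\begin{proof}
Since $\nvdash\varphi$, (P2) gives $\ts{\varphi}\neq W$, so $W$ is non-empty. In both structures, $\Aw^i_j$ contains $q_W$, and $V(r)$ is $\E^i_j$-stable for every $r\in\Aw^i_j$; for $r\in B^i_j$ this is AN$\E$. Hence worlds related by $\equiv^i_j$ agree on $\Aw^i_j$. Also, $B^i_j\subseteq B^i_i$ by AI. This settles the case of $M$.

In $M^+$, every $\E^i_j$-stable set is named by an atom of $\Aw^i_j$, so worlds that agree on $\Aw^i_j$ are related by $\equiv^i_j$. By REF, every $\E^i_j$-stable set is $\E^i_i$-stable, so $\Aw^i_j\subseteq\Aw^i_i$.
\end{proof}

\begin{lemma}\label{lem:truth}
Let $N$ be $M$, or let $N$ be $M^+$ with $T\supseteq\ALP^+$. For all $\psi\in sub(\varphi)$ and $w\in W$, we have $N,w\vDash\psi$ iff $w\in\ts{\psi}$.
\end{lemma}

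\begin{proof}
We use induction on $\psi$. Atoms and connectives are covered by the definition of $V$ and (P1). Note that $\Aw^i_j\cap At(\varphi)=B^i_j$ in $N$.
\begin{itemize}
\item Let $\psi$ be $A^i_j\chi$. By \eqref{eq:aw}, both sides hold at every world if $At(\chi)\subseteq B^i_j$, and at no world otherwise.
\item Let $\psi$ be $\Box\chi$. By Definition 7 and Lemma \ref{lem:part}(b), $N$ interprets $\Box$ by $\sim_\Box$. Apply the induction hypothesis for $\chi$ and Lemma \ref{lem:part}(c).
\item Let $\psi$ be $K^i_j\chi$. If $At(\chi)\not\subseteq B^i_j$, then $\psi$ is false everywhere, and it is refutable by \eqref{eq:aw} and KAC. Otherwise $\psi$ and $C^i_j\chi$ hold at the same worlds, and they are equivalent by \eqref{eq:aw} and KAC. Then $C^i_j\chi$ is expressible, and the argument of the previous case applies to it.\qedhere
\end{itemize}
\end{proof}

\begin{thm}\label{thm:complete}
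Let $\mathcal{P}$ be countably infinite and $\mathcal{G}$ be finite and non-empty. For every formula $\varphi$:
\begin{itemize}
\item[(a)] $\varphi$ is weakly valid iff $\varphi\in\ALP$;
\item[(b)] $\varphi$ is valid iff $\varphi\in\ALP^+$.
\end{itemize}
In each case, an underivable formula with $n$ subformulas has a countermodel of the corresponding kind with at most $2^n$ worlds.
\end{thm}

\begin{proof}
Soundness is Theorem \ref{thm:sound}. Let $S$ be $\ALP$ in (a) and $\ALP^+$ in (b), and suppose that $\varphi\notin S$. Take $T$ from Lemma \ref{lem:fix}. By (P2), there is a world $w\in W\setminus\ts{\varphi}$. By Lemmas \ref{lem:model} and \ref{lem:truth}, $\varphi$ fails at $w$ in the weak model $M$ in case (a), and in the model $M^+$ in case (b). There are only $2^n$ descriptions.
\end{proof}

\begin{cor}
Under the same assumptions, $\ALP$ contains all valid formulas iff there is exactly one agent.
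\end{cor}

\begin{proof}
With one agent, REF is a tautology, so $\ALP^+=\ALP$ and Theorem \ref{thm:complete}(b) applies. Otherwise Corollary \ref{cor:false} applies.
\end{proof}

Both parts of Theorem \ref{thm:complete} fail for a finite non-empty $\mathcal{P}$, even with one agent. Since awareness sets are non-empty, $\bigvee_{p\in\mathcal{P}}A^i_ip$ is then weakly valid. It is false in a one-world structure whose awareness sets are all empty. But all of $\ALP^+$ holds in that structure, because the proof of Theorem \ref{thm:sound} never uses the non-emptiness of awareness sets.

\section{RELATED WORK}

The language, the models and $\ALP$ are those of \cite{krt}. \cite{kubono} extends the logic to chains of agents, and observes that the counterpart of REF is valid there; the validity of this principle is thus not our observation. \cite{kt} give a related logic in which awareness varies between worlds. Both papers present completeness theorems for their own systems, which we do not examine here.

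The ingredients of our construction are classical. \cite{mckinsey} obtained finite countermodels for S4 from the Boolean algebra generated by the subformulas. That an S5 operator is determined by its Boolean algebra of fixed points is basic to the theory of monadic algebras \cite{halmos}. \cite{aumann} described common knowledge by the finest common coarsening of partitions, which is the semantic content of Lemma \ref{lem:part}(b). Its syntactic counterpart, Lemma \ref{lem:stable}(b), is close to the axiom of \cite{hp}, by which common knowledge that everybody knows whether $\varphi$ yields common knowledge whether $\varphi$.

As for transitive closure, the use of finite consistent sets as worlds, with the induction axiom applied to a disjunction of them, comes from \cite{kp}. It underlies the proofs in \cite{del} and \cite{krt}, and it survives here in (P3) and Lemma \ref{lem:stable}(b). \cite{ksz} prove a general completeness theorem for adding transitive closure to logics that admit definable filtration. They also work with theories closed under necessitation, and use fresh variables as names. Their route goes through filtrations of canonical models and does not treat awareness. Ours is specific to S5, where the partitions can be written down directly.

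\section{CONCLUSION}

For finitely many agents and countably infinitely many atoms, we have determined what the system $\ALP$ axiomatizes and what it lacks. It is the logic of weak models. It becomes the logic of the original models after adding REF, and this addition is needed exactly when there are several agents. Both completeness results come from one finite structure, whose worlds are built from subformulas and whose partitions are given by stable formulas.

Two questions lie outside this paper. One is an axiomatization for finitely many atoms, where new names are not available. The other is an axiomatization of the dynamic operators for becoming aware and unaware proposed in \cite{krt}.

\end{document}
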